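# Short Hardness Proofs for Contrastive and Abductive Explanations of Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive explanation of a prediction is a minimal set of inputs whose change can overturn it, and an abductive explanation is a minimal set of inputs whose values force it. Van ter Beek proved that, for Bayesian network classifiers, finding or confirming the former is NP-hard and finding or confirming the latter is co-NP-hard. The thesis also shows that finding a contrastive explanation stays NP-hard when inference takes polynomial time. We give a short proof of these results that assumes only the NP-completeness of 3SAT. The hardness of finding either kind of explanation follows from one application of Bayes' rule in a star with a single hidden node. The hardness of confirming either kind, in general networks, follows from one shared transformation.

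## 1 Introduction

Someone who has to act on an automated prediction usually wants to know what it rests on. A physician who is shown a diagnosis, for example, may ask which findings were enough to settle it, or which would have to differ for it to change. Abductive and contrastive explanations answer these two questions. When the prediction comes from a Bayesian network, both answers can be expensive to compute. The main result of the thesis of Van ter Beek [11] makes this precise in three statements.

1. Confirming a contrastive explanation is at least as hard as classification, and is NP-hard, even for explanations of bounded size [11, Theorem 2].
2. Deciding whether any input receives a different class is NP-complete for networks with polynomial-time inference. Finding one, a smallest, all, or the number of contrastive explanations is NP-hard for such networks [11, Theorem 3 and Section 5.4].
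3. Confirming an abductive explanation is co-NP-hard, even if the candidate is the whole evidence set. Finding one, a smallest, or all abductive explanations is co-NP-hard as well [11, Sections 6.2 and 6.4].

We prove these statements as Theorems 1, 2 and 3, using two simplifications.

For the problems of finding explanations, the network does not have to evaluate a formula. It is enough to draw a random clause and then a random assignment that falsifies it. A satisfying assignment rules out every clause of the formula, and Bayes' rule detects this. The network is a star, so its inference is visibly easy.

For the two confirmation problems, one construction is enough. We build a classifier with two inputs that computes their OR if a formula is satisfiable and their AND if it is not. Both kinds of explanation tell these two functions apart.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 builds the networks. Sections 5 and 6 treat contrastive and abductive explanations, and Section 7 concludes. The algorithms and the black-box lower bound in [11] are separate contributions that we do not consider.

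## 2 Existing work

### 2.1 Explanation

Abductive explanations of Bayesian network classifiers were introduced, as prime-implicant explanations, by Shih, Choi and Darwiche [10]. We use the definition of contrastive explanations given by Ignatiev et al. [5]. For two-class naive Bayes classifiers, an abductive explanation can be found in polynomial time [8]. Those classifiers are also stars, but their centre is the hypothesis node, whereas ours is hidden.

For classifiers given as Boolean formulas, finding explanations is hard; see Audemard et al. [1]. Once our star is known to classify by a formula, we finish with the standard observation, used in [1] and [11], that an unsatisfiable formula is a constant classifier.

The only earlier proof of statements 1–3 that we know of is the one in [11]. It uses Cooper's theorem on inference [2] and four reductions:

- Inference is reduced to classification, using two networks and a case analysis of their thresholds.
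- Classification is reduced to contrastive confirmation by adding two evidence nodes and two gates.
- Classification is reduced to the complement of abductive confirmation by a different construction, with a circuit that tests every evidence node.
- Satisfiability is reduced to alternative classification by simulating a formula gate by gate. Inference with all inputs observed is shown to be tractable by evidence absorption and Pearl's algorithm.

Our transformation in Section 5.2 condenses the second of these, and the two added evidence nodes are Van ter Beek's idea. We show that it makes the third reduction unnecessary.

### 2.2 Bayesian networks and mixtures

Drawing a term of a DNF formula and then an assignment that satisfies it is the sampling idea of Karp and Luby [7]. Our star applies it to negated clauses. Park and Darwiche [9] use a hidden clause selector to prove that MAP is hard in polytrees, and de Campos [3] proves that MAP is hard for the naive Bayes structure. Our star describes a mixture of Boolean subcubes, and Feng et al. [4] recently reduced #3SAT to computing the total variation distance between such mixtures. We claim no novelty for this kind of distribution; our contribution is its use for explanation problems. Lemma 2 is a variant of Cooper's construction [2] with the decision threshold built in, and we prove it in full.

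## 3 Notation

Networks are given by explicit conditional probability tables (CPTs) with rational entries written in binary. A *classifier* is a network with a fixed set of evidence nodes and a hypothesis node.

| Symbol | Meaning |
|---|---|
| $\boldsymbol E$ | The set of evidence nodes, possibly empty. |
| $H$ | The hypothesis node, which has at least two states. |
| $\Omega(\boldsymbol S)$ | The set of joint assignments to the nodes in $\boldsymbol S$. |
| $\kappa(\boldsymbol e)$ | The prediction for $\boldsymbol e\in\Omega(\boldsymbol E)$: the state $h$ maximising $\Pr(H=h\mid\boldsymbol e)$, with ties broken by a fixed order on the states. |
| $F$ | A formula $C_1\wedge\dots\wedge C_m$ over $X_1,\dots,X_n$, with $m\ge1$. Each clause has one to three literals, on distinct variables. |
| $\lvert C_j\rvert$ | The number of literals in $C_j$. |

We write 1 for true and 0 for false. So that $\kappa$ is defined everywhere, we require $\Pr(\boldsymbol e)>0$ for all $\boldsymbol e\in\Omega(\boldsymbol E)$. A *star* is a network with one root that is the only parent of every other node.

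We use one result without proof: deciding whether $F$ is satisfiable (3SAT) is NP-complete [6].

For decision problems, hardness refers to polynomial-time many-one reductions. For problems with other outputs it means, as in [11], that the output on one constructed instance decides a hard problem. In that case NP-hardness and co-NP-hardness coincide, and we keep the labels of [11].

## 4 Inference & Classification

### 4.1 A network with easy inference

Inference in a star takes polynomial time, whichever nodes are observed. The probability of a partial assignment is a sum, over the compatible states of the root, of products of CPT entries. A posterior is a quotient of two such sums.

**Lemma 1.** From $F$ one can build in polynomial time a star classifier, with evidence nodes $X_1,\dots,X_n$ and a binary hypothesis node, such that $\kappa(\boldsymbol x)=F(\boldsymbol x)$ for all $\boldsymbol x\in\{0,1\}^n$.

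*Proof.*

**Transformation.** Let $C_0$ be the empty clause, which every assignment falsifies. The root $J$ is uniform on $\{0,\dots,m\}$ and has children $H,X_1,\dots,X_n$. We let $H=1$ exactly when $J=0$. Given $J=j$, a variable that occurs in $C_j$ takes the value that makes its literal false, and every other variable is a fair coin.

**Polynomial.** There are $n+2$ CPTs, each with $O(m)$ entries.

**Correctness.** The probability $\Pr(J=j,\boldsymbol x)$ equals $2^{|C_j|-n}/(m+1)$ if $\boldsymbol x$ falsifies $C_j$, and 0 otherwise. It is always positive for $j=0$, so $\Pr(\boldsymbol x)>0$ and

$$
\Pr(H=1\mid\boldsymbol x)=\frac{1}{1+\sum_{j\ge1:\ \boldsymbol x\text{ falsifies }C_j}2^{|C_j|}}.
$$

This equals 1 if $\boldsymbol x$ satisfies $F$, and is at most $1/3$ otherwise. ∎

### 4.2 A network with hard classification

**Definition 1 (Classification).**
**Instance:** A classifier, evidence $\boldsymbol e\in\Omega(\boldsymbol E)$ and a state $\pi$ of $H$.
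**Question:** Is $\kappa(\boldsymbol e)=\pi$?

**Lemma 2.** From $F$ one can build in polynomial time a classifier, with no evidence nodes and a binary hypothesis node, that predicts 1 if and only if $F$ is satisfiable. In particular, classification is NP-hard.

*Proof.*

**Transformation.** Put $q=\frac12-2^{-n-1}$. The roots are fair coins $X_1,\dots,X_n$ and a node $Z_0$ that is always 1. For $j=1,\dots,m$, the binary node $Z_j$ has as parents $Z_{j-1}$ and the variables of $C_j$. It copies $Z_{j-1}$ if $C_j$ is true. Otherwise it is a fresh coin that shows 1 with probability $q$. The hypothesis node is $H=Z_m$.

**Polynomial.** Each node has at most four parents, and each CPT entry has $O(n)$ bits.

**Correctness.** If the $X_i$ satisfy $F$, then $H=1$. Otherwise $H$ equals the coin tossed at the last false clause. Hence, if $p$ is the fraction of assignments that satisfy $F$,

$$
\Pr(H=1)=p+(1-p)q=q+(1-q)p.
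$$

If $F$ is unsatisfiable, this is $q<\frac12$. Otherwise $p\ge2^{-n}$, and since $1-q>\frac12$ the probability exceeds $q+2^{-n-1}=\frac12$. ∎

## 5 Contrastive explanations

### 5.1 Defining the problems

Fix a classifier and evidence $\boldsymbol e$ with prediction $\pi=\kappa(\boldsymbol e)$. A set $\boldsymbol T\subseteq\boldsymbol E$ is *sufficient* if every assignment in $\Omega(\boldsymbol E)$ that agrees with $\boldsymbol e$ on $\boldsymbol T$ has prediction $\pi$.

A *contrastive explanation* is an inclusion-minimal set $\boldsymbol S\subseteq\boldsymbol E$ for which $\boldsymbol E\setminus\boldsymbol S$ is not sufficient. In other words, it is a minimal set on which $\boldsymbol e$ can be altered so that the prediction changes.

**Definition 2 (Contrastive confirmation).**
**Instance:** A classifier, evidence $\boldsymbol e$ with its prediction $\pi$, a set $\boldsymbol S\subseteq\boldsymbol E$, and an assignment $\boldsymbol s\in\Omega(\boldsymbol S)$ whose substitution into $\boldsymbol e$ changes the prediction.
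**Question:** Is $\boldsymbol S$ a contrastive explanation?

**Definition 3 (Alternative classification).**
**Instance:** A classifier and evidence $\boldsymbol e$ with its prediction $\pi$.
**Question:** Is there an $\boldsymbol a\in\Omega(\boldsymbol E)$ with $\kappa(\boldsymbol a)\ne\pi$?

For an instance of Definition 3 one can also ask for *any* contrastive explanation, a *smallest* one, *all* of them, or their *number*. If none exists, the output must say so.

### 5.2 Confirmation

**Theorem 1.** Classification reduces to contrastive confirmation with $|\boldsymbol S|=2$. The latter problem is therefore NP-hard.

*Proof.*

**Transformation.** Take an instance of classification with evidence $\boldsymbol e$ and state $\pi$, and choose a state $\pi'\ne\pi$ of $H$. Add two evidence nodes $A$ and $B$, which are roots and fair coins. Add a new hypothesis node $H'$ with parents $A,B,H$ and with the states and tie order of $H$:

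$$
H'=\begin{cases}\pi&\text{if }A=B=1,\\ \pi'&\text{if }A=B=0,\\ H&\text{if }A\ne B.\end{cases}
$$

As $A$ and $B$ are independent of the original network, all evidence still has positive probability, and the new classifier $\kappa'$ satisfies

$$
\kappa'(\boldsymbol e,1,1)=\pi,\qquad
\kappa'(\boldsymbol e,0,0)=\pi',\qquad
\kappa'(\boldsymbol e,0,1)=\kappa'(\boldsymbol e,1,0)=\kappa(\boldsymbol e).\tag{1}
$$

Thus the evidence $(\boldsymbol e,1,1)$, the prediction $\pi$, the set $\boldsymbol S=\{A,B\}$ and $\boldsymbol s=(0,0)$ form a valid instance of Definition 2.

**Polynomial.** We add three nodes, and the largest new CPT has $4|\Omega(H)|^2$ entries.

**Correctness.** The set $\{A,B\}$ is minimal exactly when changing only $A$, or only $B$, leaves the prediction at $\pi$. By (1), this holds exactly when $\kappa(\boldsymbol e)=\pi$. NP-hardness follows from Lemma 2. ∎

### 5.3 Finding contrastive explanations

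**Theorem 2.** Alternative classification is NP-complete on stars, and on every class of networks with polynomial-time inference that contains the stars. Computing any, a smallest, all, or the number of contrastive explanations is NP-hard on stars.

*Proof.* With polynomial-time inference, $\boldsymbol a$ is a certificate that can be checked in polynomial time. This gives membership in NP.

For hardness, take the star of Lemma 1 and any $\boldsymbol e$ that falsifies $C_1$, so that $\pi=0$. The assignments with a different prediction are exactly those that satisfy $F$. An alternative classification therefore exists if and only if $F$ is satisfiable.

Every set on which the prediction can be changed contains a minimal such set. So a contrastive explanation also exists if and only if $F$ is satisfiable, and each of the four outputs reveals whether one exists. ∎

## 6 Abductive explanations

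### 6.1 Defining the problems

An *abductive explanation* is an inclusion-minimal sufficient set. Given a classifier and evidence with its prediction, one can again ask for any, a smallest, all, or the number of explanations.

**Definition 4 (Abductive confirmation).**
**Instance:** A classifier, evidence $\boldsymbol e$ with its prediction $\pi$, and a sufficient set $\boldsymbol S\subseteq\boldsymbol E$.
**Question:** Is $\boldsymbol S$ an abductive explanation?

### 6.2 Co-NP-hardness

The instances of Section 5 serve here without change.

**Theorem 3.**

(a) Abductive confirmation is co-NP-hard, even when $\boldsymbol S=\boldsymbol E$ and $|\boldsymbol E|=2$. Computing the number of abductive explanations is also co-NP-hard when $|\boldsymbol E|=2$.

(b) Computing any, a smallest, or all abductive explanations is co-NP-hard on stars.

*Proof.* (a) Apply the transformation of Theorem 1 to the classifier of Lemma 2, with $\pi=1$ and $\pi'=0$. The evidence set is now $\{A,B\}$, which is trivially sufficient for the evidence $(1,1)$. By (1) there are two possibilities.

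- If $F$ is satisfiable, then $\kappa'(a,b)=a\vee b$, and the abductive explanations of $(1,1)$ are $\{A\}$ and $\{B\}$.
- If $F$ is unsatisfiable, then $\kappa'(a,b)=a\wedge b$, and the only abductive explanation of $(1,1)$ is $\{A,B\}$.

So $F$ is unsatisfiable if and only if $\{A,B\}$ is an abductive explanation, and also if and only if there is exactly one abductive explanation.

(b) In the instance of Theorem 2, the empty set is sufficient if and only if $F$ is unsatisfiable. In that case it is the only abductive explanation. Otherwise every abductive explanation is nonempty. Any single explanation therefore decides whether $F$ is unsatisfiable. ∎

## 7 Conclusion

The table lists the results and the restrictions under which we proved them.

| Problem | Contrastive | Abductive |
|---|---|---|
| Confirmation | NP-hard with $\lvert\boldsymbol S\rvert=2$ | co-NP-hard with $\boldsymbol S=\boldsymbol E$, $\lvert\boldsymbol E\rvert=2$ |
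| Any, smallest, all | NP-hard on stars | co-NP-hard on stars |
| Number | NP-hard on stars | co-NP-hard with $\lvert\boldsymbol E\rvert=2$ |

Every entry about stars rests on the single posterior computed in Lemma 1. The other entries rest on Lemma 2 and Equation (1). The shorter proof also gives a little more than [11], which does not restrict the graph to a star, does not prove abductive hardness under polynomial-time inference, and leaves the counting of abductive explanations unclassified.

Unless P = NP, the star cannot replace the second network. The two restricted confirmation problems in the table can be solved by classifying the assignments that differ from $\boldsymbol e$ in at most two nodes. They therefore take polynomial time whenever inference does.
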